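\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\Dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}{\operatorname{sin}_*}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Safety margins for polygonal vehicles]{Asymptotically Optimal Safety Margins for Convex Polygonal Vehicles Checked at Discrete Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
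We study when two rigid planar polygons, a vehicle and an obstacle, stay disjoint although only their corners are checked, and only at times spaced by $\Dt$. The relative speed is bounded by $\bar v$, and the relative acceleration is bounded within each step. For convex polygons with smallest angles $\alpha\geq\beta$, the least safe margin is shown to be asymptotic to
$\frac12\bar v\Dt\,\max\{\cos\frac\alpha2,\ 1-\tan\frac\alpha2\tan\frac\beta2\}$ as $\Dt\to0$. Up to $O(\Dt^2)$, this margin is also sufficient for nonconvex polygons. If distances between corners are checked separately, the margin along the edges drops to $O(\Dt^2)$. The volume of rejected collision-free placements then drops from order $\Dt$ to order $\Dt^2$, and no check of single placements achieves a better order. For rectangles, the step size of Xausa, Baier, Bokanowski and Gerdts that excludes overlap at the discrete times is doubled, and the new constant is best possible.

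\medskip\noindent
{\bf Keywords:} collision avoidance, level set functions, backward reachable sets, time discretization, safety margins.
\end{abstract}

\maketitle

\section{Motivation}

This paper concerns collision avoidance for a vehicle whose state constraints are enforced only at discrete times. In the Hamilton-Jacobi-Bellman (HJB) approach to reachability \cite{BFZ}, obstacles enter through a level set function of one state and one time. This function should be cheap to evaluate, it should exclude collisions between the time steps, and it should discard as little free space as possible.

Xausa, Baier, Bokanowski and Gerdts \cite{XBBG} proposed, for rectangles, to check only that no corner of one body lies in the other. Let $\bar v$ bound the relative speed and let $\underline d$ be the least half-length. They prove that initially disjoint rectangles which pass the check are disjoint at all discrete times if $\bar v\Dt<\underline d$ \cite[Lemma~4.3, Corollary~4.5]{XBBG}. With a margin $\bar v\Dt/2$ they obtain avoidance on the whole time interval \cite[Lemma~4.7, Remark~4.8]{XBBG}; compare \cite{SSL}.

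Exact overlap tests at a single time are available from separating axes or signed distances, see \cite{Jiang,GC} for recent uses in reachability and control. They still need a margin between the time steps. For a point moving on a straight line past a rectangle, the enlargement $\bar v\Dt/(2\sqrt2)$ is familiar in mixed-integer planning, see e.g.\ \cite{Kuwata}. Other methods couple two consecutive states, through shadow regions \cite{SPG}, convex hulls of consecutive placements \cite{Schulman,Guthrie}, or corridors with quadratic buffers \cite{Shi}. We borrow from this literature the comparison of a path with its chord. These conditions are not functions of a single placement, and our lower bounds do not apply to them. Finally, detecting static overlap with finitely many test points is the method of sentinels \cite{BMMR,MB}, where the special role of right angles and the difficulty with acute corners already appear.

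We consider arbitrary polygons, possibly nonconvex, which translate and rotate. Let $\alpha$ and $\beta$ be their smallest interior angles. The contributions are the following; the first two assume a bound $\bar a$ on the relative acceleration within a step.

\begin{itemize}
\item For every pair of convex polygons, the least margin with which the corner check guarantees avoidance on the whole interval is
\[
\Big(\max\Big\{\cos\frac{\max(\alpha,\beta)}2,\ 1-\tan\frac\alpha2\tan\frac\beta2\Big\}+o(1)\Big)\frac{\bar v\Dt}{2}
\]
as $\Dt\to0$. If the exact distance is checked instead, only the cosine remains. The upper bounds hold without convexity (Theorem~\ref{th:margin}).

\item A first-order margin is needed only between two corners. For small steps, the margin $\bar a\Dt^2/8$ is enough along the edges (Theorem~\ref{th:between}). The resulting check rejects a set of free placements of volume $O(\Dt^2)$. Every safe check of single placements rejects a volume of at least $\frac{\pi^2}{2}\bar v^2\Dt^2$, and every safe uniform margin on the exact distance rejects a volume of order at least $\Dt$ (Theorem~\ref{th:loss}).

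\item For rectangles, the condition $\bar v\Dt<\underline d$ of \cite{XBBG} can be replaced by $\bar v\Dt\leq2\underline d$, and by $\bar v\Dt\leq 2\underline d+2\eps$ if the check has a margin $\eps$. These constants are best possible. We also give step size conditions for all polygons (Theorem~\ref{th:discrete}, Proposition~\ref{pr:sharp1}).
\end{itemize}

The paper is organized as follows. Section~2 describes the bodies and their motion, and Section~3 the discrete HJB recursion in which the checks are used. Section~4 contains the results on collision avoidance and their proofs. In Section~5 the bounds are evaluated for a road scenario, and Section~6 concludes.

\section{Problem setting and modelling}

\subsection{Bodies and motions}
A \emph{body} is a nonempty compact subset of $\R^2$ which is the closure of its interior, and whose boundary consists of finitely many disjoint simple closed polygonal lines. Its \emph{corners} are the vertices with interior angle different from $\pi$. Its \emph{edges} are the closed segments between consecutive corners. For a corner $p$, we denote by $C_p$ the closed cone, with apex $0$, of the directions in the interior angle at $p$. The closed disk of center $0$ and radius $r$ is $\B_r$, and $\sn\chi:=\sin(\min(\chi,\pi/2))$.

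The vehicle $\cV$ and the obstacle $\cO$ are bodies with smallest interior angles $\alpha,\beta\in(0,\pi)$. Let $\sigma>0$ be the least distance between a corner and an edge of the same body not containing it. We set
\[
\gamma:=\min(\alpha,\beta),\qquad s:=\sn\gamma,\qquad \tau:=\tan\frac\alpha2\,\tan\frac\beta2 .
\]
Note that $\tau<1$ if and only if $\alpha+\beta<\pi$. For two rectangles, $s=\tau=1$ and $\sigma=2\underline d$.

Both bodies undergo rigid motions which are Lipschitz continuous in time. On a step $[t_n,t_{n+1}]$ of length $\Dt$ we use the following assumptions, with constants $\bar v>0$ and $\bar a\geq0$.

\begin{itemize}
\item[(H1)] $|\dot p(t)-\dot q(t)|\leq\bar v$ a.e., for all corners $p$ of $\cV$ and $q$ of $\cO$.
\item[(H2)] If a corner of one body meets the other body during the step, then its path $\xi$, in a frame attached to that other body, has an $\bar a$-Lipschitz derivative on the step.
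\end{itemize}
Assumption (H1) is the speed bound of \cite{XBBG}. We abbreviate
\[
L:=\bar v\Dt,\qquad \eta:=\bar a\Dt^2/8 .
\]
Every point of a body is a fixed convex combination of its corners. Hence, under (H1), $t\mapsto p(t)-q(t)$ is $\bar v$-Lipschitz for all points $p\in\cV$ and $q\in\cO$ carried by the motions.

\subsection{The point mass model}\label{sec:model}
In the model of \cite{XBBG}, the center $X$, the yaw angle $\psi$ and the speed $v$ satisfy
\[
X'=v(\cos\psi,\sin\psi),\qquad \psi'=w,\qquad v'=a .
\]
Let the controls be constant on the step, with $|a|\leq a_{\max}$, $|w|\leq w_{\max}$ and $|v|\leq v_{\max}$. Let $\cV\subset X+\B_{r_\cV}$, and let the obstacle translate with constant velocity $V$. Then (H1) and (H2) hold with
\begin{equation}\label{eq:model}
\begin{aligned}
\bar v&=v_{\max}+w_{\max}r_\cV+|V|,\\
\bar a&=a_{\max}+w_{\max}(v_{\max}+2\bar v)+w_{\max}^2(r_\cV+L).
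\end{aligned}
\end{equation}
Indeed, $|X''|\leq a_{\max}+w_{\max}v_{\max}$, and a corner of the vehicle has acceleration at most $|X''|+w^2r_\cV$. A corner $q$ of the obstacle has the path $\xi=R_{-\psi}(q-X)$, where $R_\psi$ is the rotation by $\psi$. Thus $|\xi''|\leq|X''|+2|w|\bar v+w^2|q-X|$, and $|q-X|\leq r_\cV+L$ if $q$ meets the vehicle during the step.

\subsection{Level set functions for the obstacle}
With $p$ and $q$ running over the corners of $\cV$ and $\cO$, we define
\begin{gather*}
d:=\dist(\cV,\cO),\qquad \delta:=\min_{p,q}|p-q|,\\
c:=\min\Big(\min_p\dist(p,\cO),\ \min_q\dist(q,\cV)\Big).
\end{gather*}
Then $d\leq c\leq\delta$, and under (H1) all three are $\bar v$-Lipschitz in time. The corner check of \cite{XBBG} is the condition $c>0$. Given margins $\eps,\rho\geq0$, we use the level set function
\begin{equation}\label{eq:g}
g(z,t):=\max\big(\eps+\eta-c(z,t),\ \rho+\eta-\delta(z,t)\big),
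\end{equation}
where $z$ is the state of the vehicle. For several obstacles one takes the maximum of these functions, so it is enough to treat one.

\section{Hamilton-Jacobi-Bellman approach in discrete time}

Let $U$ be a compact set of control values. Let $\Phi(z,u)$, assumed continuous, be the exact state reached from $z$ after one step with constant control $u$. Let the target be $\{\varphi\leq0\}$ with $\varphi$ continuous, and let $t_n=n\Dt$. The discrete-time counterpart of the value function of \cite{BFZ} and \cite[Theorem~3.5]{XBBG} is given by
\begin{equation}\label{eq:dp}
\begin{aligned}
\vartheta_N(z)&:=\max\big(\varphi(z),\,g(z,t_N)\big),\\
\vartheta_n(z)&:=\max\Big(g(z,t_n),\ \min_{u\in U}\vartheta_{n+1}(\Phi(z,u))\Big).
\end{aligned}
\end{equation}
By induction, $\vartheta_0(z_0)<0$ if and only if some sequence $z_{n+1}=\Phi(z_n,u_n)$ satisfies
\begin{equation}\label{eq:checks}
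\varphi(z_N)<0\qquad\text{and}\qquad g(z_n,t_n)<0\quad\text{for } n=0,\dots,N.
\end{equation}
In that case the minimizers in \eqref{eq:dp} give such a sequence. It remains to decide for which $\Dt$, $\eps$ and $\rho$ the conditions \eqref{eq:checks} exclude a collision.

\section{Corner checks and collision avoidance}

\subsection{Overlaps which the corners do not detect}
We begin with some elementary facts. We often use that a vector $y$ making an angle $\chi\in[0,\pi]$ with a ray from $0$ has distance $|y|\sn\chi$ from that ray.

\begin{lemma}\label{le:basic}
$(i)$ Two edges of one body at distance less than $\sigma$ share a corner.

$(ii)$ If $p$ is a corner of a body $P$, then $p+(C_p\cap\B_\sigma)\subset P$. If $|y-p|\leq\sigma$, then $\dist(y,p+C_p)\geq\dist(y,P)$.

$(iii)$ A vector $y$ in a sector of opening $\mu\leq\pi-\gamma$ is the sum of two vectors on the bounding rays, each of norm at most $|y|/s$.

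$(iv)$ If $\cV\cap\cO=\emptyset$, then $c=d$.
\end{lemma}

\begin{proof}
The distance between two disjoint segments is attained at an endpoint of one of them. This gives $(i)$ and $(iv)$.

The open disk of radius $\sigma$ about $p$ meets only the two edges at $p$, and both have length at least $\sigma$. In this disk $P$ therefore coincides with $p+C_p$. Moreover, a point of a closed cone nearest to a given vector has norm at most that of the vector. This proves $(ii)$.

In $(iii)$, the two components have norm at most $|y|$ if $\mu\leq\pi/2$, and at most $|y|/\sin\mu\leq|y|/s$ otherwise.
\end{proof}

\begin{lemma}\label{le:hidden}
$(i)$ If $c>0$, every connected component $K$ of $\cV\cap\cO$ is a convex polygon with nonempty interior. At each vertex of $K$ an edge of $\cV$ crosses an edge of $\cO$ transversally, and these two edges contain the two sides of $K$ at that vertex.

$(ii)$ On a time interval on which $c>0$, the bodies are either always disjoint or never disjoint.
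\end{lemma}

\begin{proof}
The intersection contains no corner. Near each of its points, each body thus coincides with the plane or with a half-plane. If both are half-planes, their boundary lines differ: otherwise two edges would share a segment, and an endpoint of their intersection would be a corner lying in both bodies. Hence $K$ is locally the plane, a half-plane or a convex sector. By the Tietze--Nakajima theorem \cite{Tietze}, a closed, connected, locally convex subset of $\R^2$ is convex. Since no edge ends in $K$, $(i)$ follows.

The set of times of overlap is closed. Where $c>0$ it is also open, because by $(i)$ the interiors of the bodies meet. This gives $(ii)$.
\end{proof}

\begin{lemma}\label{le:depth}
Assume (H1). Let $A\subset\cV(t^*)$ and $B\subset\cO(t^*)$ be compact convex sets with $\B_r\subset A-B$. Then the bodies intersect at every time $t$ of the step with $\bar v|t-t^*|\leq r$. In particular, this holds if $\cV(t^*)\cap\cO(t^*)$ contains a compact convex set of minimal width at least $r$.
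\end{lemma}

\begin{proof}
Let $A$ and $B$ move with the bodies. In each unit direction, the support function of $A(t)-B(t)$ is $\bar v$-Lipschitz in $t$, and it is at least $r$ at $t^*$. So it is nonnegative when $\bar v|t-t^*|\leq r$, which means that $0\in A(t)-B(t)$. For the last statement take $A=B$; the support function of $A-A$ is the width of $A$.
\end{proof}

The next lemma shows that a thin undetected overlap can only come from two crossing corners.

\begin{lemma}\label{le:thin}
Let $c>0$, and let $K$ be a component of $\cV\cap\cO$ of minimal width $h<\sigma s$. Then there are corners $p$ of $\cV$ and $q$ of $\cO$ with the following properties. The cones $C:=C_p$ and $D:=-C_q$ adjoin the two sides of an open sector $\Sigma$, the openings of $C$, $\Sigma$ and $D$ add up to at most $\pi$, and
\[
x:=q-p\in\Sigma,\qquad |x|\leq 2h/s^2 .
\]
In particular, $\alpha+\beta<\pi$.
\end{lemma}

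\begin{proof}
\emph{A perpendicular realizing the width.} A point of the boundary of $K-K$ nearest to $0$ has norm $h$. It is interior to a side of $K-K$ and orthogonal to it. It can therefore be written as $Y-Y'$, with $Y$ and $Y'$ in two opposite faces of $K$, at least one of which is a side. If both are sides, we slide the pair until one of its points is a vertex. After exchanging the points if necessary, $Y$ is a vertex, $Y'$ lies on a side $S$ orthogonal to $Y-Y'$, and $K$ lies between the line of $S$ and its parallel through $Y$.

\emph{The corner $p$.} The statement is symmetric in the two bodies, so we may assume that $S$ lies on an edge $E$ of $\cV$. Let $F$ and $G$ be the edges of $\cV$ and $\cO$ through $Y$. Since $\dist(E,F)\leq h<\sigma$, the edges $E$ and $F$ share a corner $p$. As $p\notin K$, we have $p\neq Y'$.

Choose coordinates such that $p=0$, $E$ lies on the positive horizontal axis, and the points of $K$ have heights in $[0,h]$. The point $Y$ is vertically above $Y'$, so $F$ has a direction $\theta\in(0,\pi/2)$. Since $\cV$ lies above $E$, the cone $C$ consists of the directions $[0,\theta]$. Thus $\theta\geq\gamma$ and
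\[
|Y|=h/\sin\theta\leq h/s<\sigma .
\]

\emph{The corner $q$.} Let $[Z,Y]$ be the side of $K$ on $F$. As $Y$ is a highest point of $K$, the point $Z$ lies strictly between $p$ and $Y$. Let $G'\neq G$ be the edge of $\cO$ through $Z$. Since $|Y-Z|<\sigma$, the edges $G$ and $G'$ share a corner $q$, which is not on the line of $F$. The body $\cO$ lies on the side of $G'$ that contains $Y$. Hence $C_q$ is the convex cone spanned by $Y-q$ and $Z-q$. The lines of $G$ and $G'$ support $K$, so $K\subset q+C_q$. The opening of $C_q$ is at least $\gamma$, so $|Y-Z|\geq s|Y-q|$. Therefore
\[
|x|\leq|Y|+|Y-q|\leq h/s+h/s^2\leq2h/s^2 .
\]

\emph{The position of the cones.} The cone $D$ is spanned by $q-Y$ and $q-Z$, and $x=Y+(q-Y)=Z+(q-Z)$. So the direction of $x$ lies strictly between $\theta$ and each of the two bounding directions of $D$. There are two cases.

\begin{itemize}
\item Case 1: the line of $F$ separates $q$ from $K$. The side of $K$ on $G$ then leaves $Y$ in the direction $Y-q$. It cannot rise, so $q$ has height at least $h$. Hence the directions of $D$ lie in $(\theta,\pi]$, and $x$ lies strictly between $C$ and $D$.

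\item Case 2: $q$ and $K$ are on the same side of the line of $F$. Then $K$ lies in the triangle $YZq$. This triangle contains the segment $S$ of the horizontal axis, while $Y$ and $Z$ have positive height. So $q$ has negative height. Hence the directions of $D$ and of $x$ lie in $(\theta-\pi,0)$, and again $x$ lies strictly between $D$ and $C$.
\end{itemize}
In both cases $C$, $D$ and the open sector $\Sigma\ni x$ between them lie in a closed half-plane bounded by a line through $0$.
\end{proof}

\subsection{Collision avoidance at the discrete times}

\begin{theorem}\label{th:discrete}
Assume (H1), and let $\eps\geq0$. Suppose that the bodies are disjoint at $t_n$, and that $c>\eps$ at $t_n$ and at $t_{n+1}$. Then they are disjoint at $t_{n+1}$ in each of the following cases:
\begin{itemize}
\item[$(i)$] $\alpha+\beta\geq\pi$ and $L\leq\sigma s+2\eps$;
\item[$(ii)$] $\alpha+\beta<\pi$, $L\leq\sigma s^3/3$ and $(1-\tau)L\leq2\eps$.
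\end{itemize}
For rectangles, $(i)$ reads $\bar v\Dt\leq2\underline d+2\eps$.
\end{theorem}

\begin{proof}
Suppose that the bodies intersect at $t_{n+1}$.

$(i)$ If $L\leq2\eps$, then $c>0$ on the whole step, which contradicts Lemma~\ref{le:hidden}$(ii)$. Otherwise, let $t':=t_n+\eps/\bar v$ and $t'':=t_{n+1}-\eps/\bar v$. We have $c>0$ on $[t_n,t']$ and on $[t'',t_{n+1}]$. So the bodies are disjoint at $t'$ and intersect at $t''$. By Lemma~\ref{le:thin}, each component of the intersection at $t''$ has minimal width at least $\sigma s\geq\bar v(t''-t')$. Lemma~\ref{le:depth} gives an intersection at $t'$, a contradiction.

$(ii)$ Put
\[
\kappa:=\frac{1+\tau}{1-\tau}=\frac{\cos\frac{\alpha-\beta}2}{\cos\frac{\alpha+\beta}2}.
\]
Decreasing $\eps$, we may assume $2\eps=(1-\tau)L$, that is, $L=(1+\kappa)\eps$. The bodies are disjoint at $t':=t_n+\eps/\bar v$, and $\bar v(t_{n+1}-t')=\kappa\eps$. By Lemma~\ref{le:depth}, a component of the intersection at $t_{n+1}$ has minimal width $h<\kappa\eps\leq\sigma s^3/3$. We apply Lemma~\ref{le:thin} and use its notation. Since $|x|\leq2\kappa\eps/s^2\leq\sigma$, Lemma~\ref{le:basic}$(ii)$ yields
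\[
\dist(x,C)=\dist(q,p+C_p)>\eps,\qquad \dist(x,D)=\dist(p,q+C_q)>\eps .
\]

Let $m$ be the smaller of the angles between $x$ and the two sides of $\Sigma$. Then
\[
0<m\leq m_0:=\frac{\pi-\alpha-\beta}{2},\qquad |x|\sin m>\eps .
\]
The two bounding rays of the convex cone $T:=C\cup\Sigma\cup D$ make angles at least $\alpha+m$ and $\beta+m$ with $x$. The distance from $x$ to the first ray is therefore at least
\[
|x|\sin(\alpha+m)\geq\eps\,(\cos\alpha+\sin\alpha\cot m)\geq\eps\,\frac{\sin(\alpha+m_0)}{\sin m_0}=\kappa\eps .
\]
The same bound holds for the second ray. Thus $x+\B_{\kappa\eps}\subset T$.

Each $y\in x+\B_{\kappa\eps}$ satisfies $|y|\leq3\kappa\eps/s^2\leq\sigma s$. It lies in $C$, in $D$ or in $\Sigma$, and the opening of $\Sigma$ is at most $\pi-\gamma$. By Lemma~\ref{le:basic}$(iii)$, $y\in(C\cap\B_\sigma)+(D\cap\B_\sigma)$. Hence the convex sets
\[
A:=p+(C\cap\B_\sigma)\subset\cV,\qquad B:=q-(D\cap\B_\sigma)\subset\cO
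\]
satisfy $\B_{\kappa\eps}\subset A-B$. Lemma~\ref{le:depth} gives an intersection at $t'$, a contradiction.
\end{proof}

By a \emph{uniform translation} we mean a motion in which $\cO$ is at rest and $\cV$ translates with constant velocity of norm at most $\bar v$. It satisfies (H1), and (H2) for every $\bar a\geq0$.

\begin{prop}\label{pr:sharp1}
In each of the following cases there is a uniform translation with $d(t_n)>\eps$ and $c(t_{n+1})>\eps$ for which the bodies intersect at $t_{n+1}$.
\begin{itemize}
\item[$(i)$] The bodies are rectangles with sides $b_1\leq b_2$ and $b_1'\leq b_2'$, where $\sigma=b_1\leq b_1'$, $b_2>b_1'+2\eps$ and $b_2'>b_1+2\eps$, and $L>\sigma+2\eps$.
\item[$(ii)$] The bodies are squares of side $\sigma$, $\eps<(\sqrt2-1)\sigma/2$, and $L>\sigma+2\eps$.
\item[$(iii)$] The bodies are convex, $\alpha+\beta<\pi$, $\eps=\lambda L$ for a fixed $\lambda\in[0,\frac{1-\tau}2)$, and $L$ is small enough.
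\end{itemize}
\end{prop}

\begin{proof}
For $(i)$ and $(ii)$, take $\eps'>\eps$ close to $\eps$. In $(i)$ let
\[
\cO=[0,b_2']\times[-b_1'/2,b_1'/2],\qquad \cV(t_{n+1})=[\eps',\eps'+b_1]\times[-b_2/2,b_2/2].
\]
In $(ii)$ let $\cO=[-\sigma/2,\sigma/2]^2$ and $\cV(t_{n+1})=R_\theta\cO$, where $\theta\in(0,\pi/4)$ and $(\cos\theta+\sin\theta-1)\sigma/2=\eps'$. In both cases the bodies intersect and $c>\eps$. The body $\cV(t_n):=\cV(t_{n+1})-(L,0)$ has distance at least $L-\sigma-\eps'>\eps$ from $\cO$.

$(iii)$ Let $p$ and $q$ be corners with angles $\alpha$ and $\beta$. Fix $\lambda'\in(\lambda,\frac{1-\tau}2)$, so that $(1+\kappa)\lambda'<1$. The number $\kappa_\mu:=\sin(\alpha+\mu/2)/\sin(\mu/2)$ tends to $\kappa$ as $\mu\to\pi-\alpha-\beta$. Choose $\mu\in(0,\pi-\alpha-\beta)$ with $(1+\kappa_\mu)\lambda'<1$.

Orient the bodies so that $C=C_p$ and $D=-C_q$ have the directions $[0,\alpha]$ and $[\alpha+\mu,\alpha+\mu+\beta]$. By convexity, $\cV\subset p+C$ and $\cO\subset q-D$. At $t_{n+1}$ let $x=q-p$ have direction $\alpha+\mu/2$ and norm $\lambda'L/\sin(\mu/2)$. For small $L$ the bodies intersect, by Lemma~\ref{le:basic}$(ii)$--$(iii)$. The corners $p$ and $q$ have distance at least $\lambda'L$ from the other body. Since $C\cap(-D)=\{0\}$, the distances of all other corners from the other body stay bounded away from $0$ as $L\to0$. Hence $c(t_{n+1})>\eps$.

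At $t_n$ let $q-p=x-(0,L)$. This vector has height $(\kappa_\mu\lambda'-1)L<-\eps$, while $C+D$ lies in the upper half-plane. So $d(t_n)>\eps$.
\end{proof}

\subsection{Collision avoidance on the whole step}
For $\Gamma\in(0,\pi)$ and $\eps,\rho\geq0$, let
\begin{equation}\label{eq:Lambda}
\Lambda_\Gamma(\eps,\rho):=\inf_{0<\chi\leq(\pi-\Gamma)/2}\ 2\max\Big(\rho,\frac{\eps}{\sin\chi}\Big)\sin\Big(\chi+\frac\Gamma2\Big).
\end{equation}
On this range $\sin(\chi+\Gamma/2)$ increases and $\sin(\chi+\Gamma/2)/\sin\chi$ decreases. Therefore
\[
\Lambda_\Gamma(\eps,\rho)=
\begin{cases}
2\eps\cos\frac\Gamma2+2\sqrt{\rho^2-\eps^2}\,\sin\frac\Gamma2 & \text{if }\eps\leq\rho\cos\frac\Gamma2,\\[1mm]
2\eps/\cos\frac\Gamma2 & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{le:chord}
Let $C$ be a closed convex cone of opening $\theta\in[\Gamma,\pi)$. Suppose that the segment $[x_0,x_1]$ meets $C$, and that $\dist(x_i,C)>\eps$ and $|x_i|>\rho$ for $i=0,1$. Then $|x_0-x_1|>\Lambda_\Gamma(\eps,\rho)$.
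\end{lemma}

\begin{proof}
Both endpoints are outside $C$. So either the segment crosses both bounding rays, or its line meets $C$ only at $0$. In both cases the angle between $x_0$ and $x_1$ is $\chi_0+\theta+\chi_1\leq\pi$, where $\chi_i>0$ is the angle between $x_i$ and the adjacent ray. We have $|x_i|\sn\chi_i>\eps$.

Let $\chi:=(\chi_0+\chi_1)/2\leq(\pi-\theta)/2$. The concavity of $\sn$ gives $\sn\chi_0\,\sn\chi_1\leq\sin^2\chi$. Hence $\sqrt{|x_0||x_1|}>\max(\rho,\eps/\sin\chi)$. By the law of cosines,
\[
|x_0-x_1|\geq2\sqrt{|x_0||x_1|}\,\sin\Big(\chi+\frac\theta2\Big)>2\max\Big(\rho,\frac\eps{\sin\chi}\Big)\sin\Big(\chi+\frac\Gamma2\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:between}
Assume (H1)--(H2), and let $\eps,\rho\geq0$. Suppose that the bodies are disjoint at $t_n$, and that
\[
c>\eps+\eta\quad\text{and}\quad\delta>\rho+\eta\qquad\text{at $t_n$ and at $t_{n+1}$.}
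\]
Then they are disjoint on $[t_n,t_{n+1}]$ in each of the following cases:
\begin{itemize}
\item[$(i)$] $L\leq\sigma s$ and $L\leq\Lambda_\gamma(\eps,\rho)$;
\item[$(ii)$] the bodies are also disjoint at $t_{n+1}$, $L\leq\sigma s^2$, and $L\leq\Lambda_\Gamma(\eps,\rho)$ with
$\Gamma:=\max\big(\gamma,\ \max(\alpha,\beta)-4L/\sigma\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that there is a first time of contact $t^*$. Before $t^*$ we have $c=d$, so $c(t^*)=0$. By symmetry we may assume that a corner $p$ of $\cV$ lies in $\cO$ at $t^*$. We work in the frame of $\cO$, and denote by $\xi$ the path of $p$.

\emph{Reduction to a segment.} Applying (H1) to $p$ and to the point of $\cO$ which it touches, we get $|\xi(t)-\xi(t^*)|\leq\bar v|t-t^*|$. Hence $|\xi(t_{n+1})-\xi(t_n)|\leq L$. Let $\zeta$ be the difference at $t^*$ between $\xi$ and its affine interpolant on the step. By (H2), $|\zeta|\leq\eta$. Put $Y_i:=\xi(t_{n+i})+\zeta$ for $i=0,1$. The segment $[Y_0,Y_1]$ has length at most $L$ and contains $\xi(t^*)\in\cO$. Its endpoints have distance more than $\eps$ from $\cO$, and more than $\rho$ from every corner of $\cO$.

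\emph{Reduction to a cone.} We claim that $\cO$ has a corner $q$, with angle less than $\pi$, such that $[Y_0,Y_1]$ meets $q+C_q$ and $|Y_i-q|\leq L/s$.

Suppose first that the segment contains a corner $q$. Then $|Y_i-q|\leq L\leq\sigma$, so $Y_i\notin q+C_q$ by Lemma~\ref{le:basic}$(ii)$. If the angle at $q$ exceeded $\pi$, the complement of $q+C_q$ would be convex and would contain $q$, which is absurd.

Suppose now that the segment contains no corner. As its endpoints are outside $\cO$, it meets edges only transversally. A component of its intersection with $\cO$ is then a segment $[Z_0,Z_1]$ with endpoints on two different edges, the points being in the order $Y_0,Z_0,Z_1,Y_1$. Since $|Z_0-Z_1|<\sigma$, these edges share a corner $q$, and $C_q$ is spanned by $Z_0-q$ and $Z_1-q$. The angle between $Y_0-q$ and $Z_1-q$ is at least $\gamma$, so $L\geq|Y_0-Z_1|\geq s|Y_0-q|$. The same holds for $Y_1$, and the claim is proved.

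Put $x_i:=q-Y_i$ and $D:=-C_q$. Then $[x_0,x_1]$ meets $D$ and $\rho<|x_i|\leq L/s\leq\sigma$. Moreover $\dist(x_i,D)>\eps$, by Lemma~\ref{le:basic}$(ii)$. The opening of $D$ is at least $\beta$. Lemma~\ref{le:chord} now gives a contradiction in case $(i)$, and also in case $(ii)$ if $\Gamma\leq\beta$.

\emph{Case $(ii)$ with $\Gamma>\beta$.} Here $\gamma=\beta$ and $\Gamma=\alpha-4L/\sigma$. Two corners of the same body are at least $\sigma$ apart, and their velocities differ by at most $2\bar v$. So each body has angular speed at most $2\bar v/\sigma$, and the relative rotation during the step is at most $4L/\sigma$. The cones $C_p$ at $t_n$ and at $t_{n+1}$ therefore contain a common convex cone $C$ of opening $\Gamma$.

At time $t_{n+i}$ we have $Y_i-\zeta+(C\cap\B_\sigma)\subset\cV$ and $q-(D\cap\B_\sigma)\subset\cO$. Also $d=c>\eps+\eta$, because the bodies are disjoint at both times. It follows that
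\begin{equation}\label{eq:far}
\dist\big(x_i,\ (C\cap\B_\sigma)+(D\cap\B_\sigma)\big)>\eps,\qquad i=0,1 .
\end{equation}
As $|x_i|\leq\sigma$, this gives $\dist(x_i,C)>\eps$. Since $L\leq\Lambda_\Gamma(\eps,\rho)$, Lemma~\ref{le:chord} shows that $[x_0,x_1]$ does not meet $C$.

In particular the segment avoids $0$. The cone spanned by $x_0$ and $x_1$ thus contains $D$ and meets $C$ only at $0$. Hence $\R^2\setminus(C\cup D)$ consists of two open sectors, one containing $x_0$ and the other $x_1$. Each is bounded by a ray of $C$ and a ray of $D$. Their openings add up to at most $2\pi-2\gamma$, so one of them has opening at most $\pi-\gamma$. Since $|x_i|/s\leq L/s^2\leq\sigma$, Lemma~\ref{le:basic}$(iii)$ contradicts \eqref{eq:far} for the point $x_i$ in that sector.
\end{proof}

\begin{prop}\label{pr:sharp2}
Let the bodies be convex. There is $r_0>0$, depending only on their shapes, with the following properties.

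$(i)$ If $\eps,\rho\in[0,r_0]$ and $L>\Lambda_{\max(\alpha,\beta)}(\eps,\rho)$, some uniform translation has $d>\eps$ and $\delta>\rho$ at both ends of the step, and a collision in between.

$(ii)$ If $\bar a>0$ and $\Dt$ is small, some motion satisfying (H1)--(H2) has $c=d=\eta$ and $\delta>r_0$ at both ends of the step, and a collision in between.
\end{prop}

\begin{proof}
$(i)$ Assume $\alpha\geq\beta$, and let $p$ and $q$ be corners with these angles. Orient the bodies so that $D=-C_q\subset C=C_p$. By \eqref{eq:Lambda}, there are $\chi\in(0,\frac{\pi-\alpha}2]$ and $r>\max(\rho,\eps/\sin\chi)$ such that $2r\sin(\chi+\alpha/2)$ is at most $L$ and arbitrarily close to $\Lambda_\alpha(\eps,\rho)$. In particular, $r$ can be taken small when $r_0$ is small.

Let $x=q-p$ move between the two vectors of norm $r$ which make the angle $\chi+\alpha/2$ with the axis of $C$. At the midpoint, $x\in C\cap\B_\sigma$, so $q\in\cV$. At both ends,
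\[
d\geq\dist(x,C+D)=\dist(x,C)=r\sin\chi>\eps .
\]
For any other pair of corners, $p'-q'=(p'-p)+(q-q')-x$. Both vectors in parentheses lie in $C$, and one of them has norm at least $\sigma$. Projecting on the axis of $C$ gives $|p'-q'|\geq\sigma\cos(\alpha/2)-r$. Hence $\delta=r>\rho$ if $r_0$ is small.

$(ii)$ Place a corner of $\cV$ at the midpoint of an edge of $\cO$, with the rest of $\cV$ strictly on the outer side of the line of that edge. In this placement $\delta>0$. Translate $\cV$ along the outer normal by $\frac{\bar a}2(t-t_n-\Dt/2)^2$. The speed is at most $\bar a\Dt/2$, and at both ends $d=\eta$.
\end{proof}

\subsection{Optimal margins}
We first determine the best uniform margin, both for the exact distance and for the corner check.

\begin{definition}
Consider all motions satisfying (H1)--(H2). Let $\eps_d$ be the infimum of the numbers $\eps\geq0$ such that $d>\eps$ at $t_n$ and $t_{n+1}$ implies disjointness on $[t_n,t_{n+1}]$. Let $\eps_c$ be the infimum of the numbers $\eps\geq0$ such that the same conclusion follows from disjointness at $t_n$ and $c>\eps$ at $t_n$ and $t_{n+1}$.
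\end{definition}

\begin{theorem}\label{th:margin}
Let
\[
k_d:=\cos\frac{\max(\alpha,\beta)}2,\qquad k_c:=\max\Big(k_d,\ 1-\tan\frac\alpha2\tan\frac\beta2\Big).
\]
$(i)$ For arbitrary bodies and $L\leq\sigma s^3/3$,
\[
\eps_d\leq k_d\frac L2+\eta+\frac{L^2}\sigma,\qquad \eps_c\leq k_c\frac L2+\eta+\frac{L^2}\sigma .
\]
$(ii)$ For convex bodies and fixed $\bar v$ and $\bar a$, as $\Dt\to0$,
\[
\eps_d=k_d\frac{\bar v\Dt}2+O(\Dt^2),\qquad \eps_c=k_c\frac{\bar v\Dt}2+o(\Dt).
\]
\end{theorem}

\begin{proof}
$(i)$ The angle $\Gamma$ of Theorem~\ref{th:between}$(ii)$ satisfies $\cos(\Gamma/2)\leq k_d+2L/\sigma$. So $\eps:=k_dL/2+L^2/\sigma$ satisfies $\Lambda_\Gamma(\eps,0)\geq L$. Since $\delta\geq c\geq d$, that theorem with $\rho=0$ gives the bound on $\eps_d$.

Now let the bodies be disjoint at $t_n$, and let $c$ exceed the second bound at both times. Theorem~\ref{th:discrete} shows that they are disjoint at $t_{n+1}$. Hence $d=c$ at both times, and the first part applies.

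$(ii)$ If $L$ is small and $\eps<k_dL/2$, then $\Lambda_{\max(\alpha,\beta)}(\eps,0)<L$. Proposition~\ref{pr:sharp2}$(i)$ therefore gives $\eps_c\geq\eps_d\geq k_dL/2$. If $\tau<1$, Proposition~\ref{pr:sharp1}$(iii)$ gives $\liminf\eps_c/L\geq(1-\tau)/2$. Together with $(i)$ this proves both formulas.
\end{proof}

\begin{remark}
Both terms of $k_c$ occur. For a rectangular vehicle and an obstacle with $\beta\leq\pi/2$, the second term is the larger one exactly when $\tan(\beta/2)<1-1/\sqrt2$. Also, (H2) cannot be omitted. A vehicle which advances at speed $\bar v$, touches the obstacle and backs away shows that the margin $L/2$ of \cite{XBBG} is needed under (H1) alone.
\end{remark}

\medskip\noindent{\bf Volume of the rejected placements.}
We now compare all checks which look at one placement at a time. In the frame of $\cO$, the vehicle occupies $y+R_\theta\cV$ with $(y,\theta)\in\R^2\times[0,2\pi)$. Let $\cF$ be the set of placements $(y,\theta)$ for which the bodies are disjoint. A measurable set $\cS\subset\cF$ is called \emph{safe} if every motion satisfying (H1)--(H2), with placements in $\cS$ at $t_n$ and $t_{n+1}$, is free of collision on the step. Its \emph{loss} is the Lebesgue measure of $\cF\setminus\cS$.

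\begin{theorem}\label{th:loss}
Let $\cV$ and $\cO$ be arbitrary bodies, and fix $\bar v$ and $\bar a$.

$(i)$ If $L\leq\sigma s$, the set of placements in $\cF$ with
\[
c>\frac{\bar a\Dt^2}8\qquad\text{and}\qquad \delta>\frac{\bar v\Dt}{2\sin(\gamma/2)}+\frac{\bar a\Dt^2}8
\]
is safe, and its loss is $O(\Dt^2)$.

$(ii)$ Every safe set has loss at least $\frac{\pi^2}2\bar v^2\Dt^2$.

$(iii)$ Every safe set of the form $\{d>\eps\}$ has loss at least $c_0\bar v\Dt$, where $c_0>0$ depends only on the shapes.
\end{theorem}

\begin{proof}
$(i)$ Safety is Theorem~\ref{th:between}$(i)$ with $\eps=0$ and $\rho=L/(2\sin(\gamma/2))$. Fix $\theta$. In a rejected free placement, a corner of one body is within $\eta$ of an edge of the other, or within $\rho+\eta$ of one of its corners. For an edge of length $b$, the first condition describes a set of vectors $y$ of area $2b\eta+\pi\eta^2$. The second describes a disk of area $\pi(\rho+\eta)^2$. We sum over the finitely many pairs and integrate in $\theta$.

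$(ii)$ Fix $\theta$. The bodies intersect if and only if $y\in M:=\cO-R_\theta\cV$. The convex hull $H$ of $M$ is a polygon whose vertices belong to $M$. Orient its boundary counterclockwise. For a vertex $Z$, let $I_Z$ be the open arc of unit vectors between the directions of the incoming and the outgoing side. These arcs have total length $2\pi$. For $\nu\in I_Z$, the line $Z+\R\nu$ meets $H$ only at $Z$. A point outside $H$ lies on just one forward and one backward supporting half-line. So each of the two maps $(Z,\nu,r)\mapsto Z\pm r\nu$, $r>0$, is injective, with area element $r\,dr\,d\nu$.

Let $r_1:=L/\sqrt2$ and $0<r<r_1$. The points
\[
Z+r\nu\qquad\text{and}\qquad Z-\sqrt{r_1^2-r^2}\;\nu
\]
lie outside $M$, and their distance is at most $\sqrt2\,r_1=L$. The uniform translation between them has a collision at $Z$. Hence at least one of them is rejected. The substitution $r\mapsto\sqrt{r_1^2-r^2}$ preserves the measure $r\,dr$. Integrating over $(Z,\nu,r)$, we find that twice the rejected area outside $M$ is at least $\pi r_1^2=\pi L^2/2$. Integration in $\theta$ gives the bound $\pi^2L^2/2$.

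$(iii)$ Take $\theta=0$ and a vertex $Z$ of $H$. Let $\omega$ be the length of $I_Z$ and $\nu$ its midpoint. The points $Z\pm\frac L2\nu$ have distance at least $\frac L2\sin\frac\omega2$ from $M$, so safety forces $\eps\geq\frac L2\sin\frac\omega2$. For every $\theta$, the Brunn--Minkowski inequality $|M+\B_\eps|^{1/2}\geq|M|^{1/2}+\sqrt\pi\,\eps$, where $|\cdot|$ denotes area, shows that the rejected area is at least $2\eps\sqrt{\pi|M|}\geq2\eps\sqrt{\pi|\cO|}$.
\end{proof}

We finally return to the recursion of Section~3.

\begin{corol}
Let $g$ be given by \eqref{eq:g}, with $L\leq\min(\sigma s,\Lambda_\gamma(\eps,\rho))$. Suppose that the bodies are disjoint in the initial state $z_0$, and that $\vartheta_0(z_0)<0$. If the trajectory reconstructed from \eqref{eq:dp} satisfies (H1)--(H2) on each step, then it reaches the target at $t_N$ and is free of collision on all of $[0,t_N]$.
\end{corol}

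\begin{proof}
The trajectory satisfies \eqref{eq:checks}. We apply Theorem~\ref{th:between}$(i)$ for $n=0,\dots,N-1$ in turn.
\end{proof}

\section{Numerical illustration}

We evaluate the bounds for the geometry of Scenario~1 in \cite{XBBG}; no simulation is involved. The vehicle and a fixed obstacle are squares of side $2\,$m. We choose $v_{\max}=35\,\mathrm{m\,s^{-1}}$, $a_{\max}=10\,\mathrm{m\,s^{-2}}$ and $w_{\max}=0.25\,\mathrm{s^{-1}}$. By \eqref{eq:model}, we can take $\bar v=35.4\,\mathrm{m\,s^{-1}}$.

\medskip\noindent{\bf Step size.}
Without a margin, \cite{XBBG} excludes overlap at the discrete times for steps up to about $28\,$ms. Theorem~\ref{th:discrete} allows about $56\,$ms. By Proposition~\ref{pr:sharp1}$(ii)$, no larger step can be deduced from this speed bound.

\medskip\noindent{\bf Margins.}
For $\Dt=20\,$ms we can take $\bar a=37\,\mathrm{m\,s^{-2}}$, so that $L=0.708\,$m and $\eta=1.85\,$mm. Table~\ref{tab} lists margins which exclude a collision on the whole step. In the last row, the small margin along the edges is paid for by a larger margin between corners. By Proposition~\ref{pr:sharp2}$(i)$, this is unavoidable for small steps.

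\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
 & corner to body & corner to corner\\
\hline\hline
margin $L/2$ of \cite{XBBG} & $0.354$ & $0.354$\\
Theorem~\ref{th:between}$(i)$, $\eps=L/(2\sqrt2)$, $\rho=0$ & $0.253$ & $0.253$\\
Theorem~\ref{th:between}$(i)$, $\eps=0$, $\rho=L/\sqrt2$ & $0.002$ & $0.503$\\
\hline
\end{tabular}
\medskip
\caption{\label{tab}Sufficient distances at the discrete times (in meters, rounded up).}
\end{table}

\section{Conclusion}

For convex polygons with bounded relative speed and acceleration, we have determined to leading order the least margin with which checks at discrete times guarantee avoidance at all times. For arbitrary polygons, a level set function with two margins rejects a volume of free placements of the optimal order $\Dt^2$. For rectangles, the best constant in the step size condition of the corner check is twice the one of \cite{XBBG}.

The order $\Dt^2$ concerns the volume of rejected placements. It is not an error estimate for the reachable set, since trajectories passing a corner still need a first-order clearance. The errors of a spatial grid and of a numerical integrator are also not included, and would have to be added to the margins.

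\end{document}
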